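# The Lifetime of Social Learning Without Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that track a changing hypothesis under drifting likelihood models must keep retraining those models. Without labels, they can only train on their own decisions. How long can such a system remain reliable? We answer this question for symmetric Gaussian models with $H$ hypotheses, noise level $\nu$, network signal energy $R^2$, and a random-walk drift of size $\sigma\to0$. When the hypothesis changes rarely, the best possible lifetime is
$$\exp\Big\{(1+o(1))\,\frac{4R^2}{\sigma\nu}\sin^2\frac{\pi}{4H}\Big\}.$$
Beyond it, even a centralized noncausal observer is reduced to guessing. The limit is attained over any primitive network by a decentralized strategy with two adaptation stages: a fast belief update, and a slow model update whose step is capped by the distance to the edge of a decision cone. To exponential order, the lifetime of the network is therefore the product of the lifetimes of its agents. The same formula holds for a single low-noise agent with fast-changing hypotheses, where ordinary self-training is strictly suboptimal. For two hypotheses, we also find the exact exponent at every noise level and switching probability.

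## I. Introduction and Related Work

Social learning allows networked agents to choose among several hypotheses by blending private observations with the beliefs of their neighbors [1]. Adaptive social learning discounts old beliefs, so that decisions can follow a changing hypothesis [2]. The doubly adaptive strategy (A²SL) of Carpentiero, Bordignon, Matta, and Sayed [3] adds a second constant-step recursion that follows drifts in the likelihood models. The two recursions need no resets, but the second one consumes an endless stream of labeled samples.

This work asks what remains possible once the labels stop. Unlabeled data show where the classes are, but not which class is which. That knowledge has to be carried forward from the initial model, and one slip corrupts all later decisions. The question is *how long any strategy can preserve it, and which strategy preserves it longest*.

This question arises in learning from initially labeled streams [4] and in continual test-time adaptation. Many adaptation methods have been seen to collapse on long streams [5]. Collapse has been analyzed for a particular self-trained Gaussian classifier [6], and the timing of resets is under active study [7]. Recent minimax results concern the time needed to *recover* after a shift [8].

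In gradual domain adaptation, the distribution-free error bounds for self-training grow with the horizon, exponentially in [9] and linearly in [10]. For symmetric Gaussian classes, [9] proves that the error does not accumulate, but assumes infinitely many unlabeled samples per step. The label-free guarantees of [11] allow drift, but fix the class identities by requiring every source to stay better than chance.

The closest mathematical precedent is loss of lock in phase tracking. Viterbi computed the mean lock time of the first-order phase-locked loop [12]. Fischler and Schuss argued by asymptotic expansions that the infinite-dimensional minimum-noise-energy filter maximizes the lock time, and left its practical approximation open [13]. Smoothers are treated in [14]. These works have no switching hypothesis and no network.

To our knowledge, neither the optimal label-free lifetime nor a strategy attaining it was known, even for one agent and two Gaussian classes. We provide both. From [3] we take the idea of coupling a discounted belief recursion with a constant-step model recursion, and we close the loop between them. The new ingredient is a model update that is label-invariant and *nonexpansive*. The fast stage then removes the bias of this update without enlarging its fluctuations, and the resulting exponent matches a converse valid for all strategies.

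**Notation.** The symbol $\langle\cdot,\cdot\rangle$ is the real Euclidean inner product, also on complex spaces, and $|\cdot|$ is its norm. Omitting the agent index denotes stacking over the agents. The positive constants $C,c_0$ may change between lines and do not depend on time or on the parameters sent to a limit. The notation $o_P$ refers to convergence in probability, and $\mathcal F_t$ is the history up to time $t$.

## II. Background

Let $\Theta$ be the group of $H$-th roots of unity, $H\ge2$, and let $\alpha=\pi/H$. Agent $k=1,\dots,K$ observes vectors in $\mathbb R^{M_k}$, with $M_k\ge2$. If $H=2$, then $\Theta=\{\pm1\}$. If $H\ge3$, then $M_k$ is even and $\Theta$ acts by complex multiplication.

**Assumption 1 (Observations).** The data are
$$x_{k,t}=\theta_tu_{k,t}+\nu n_{k,t},\tag{1}$$
with independent standard Gaussian vectors $n_{k,t}$. The hypothesis obeys $\theta_t=\omega_t\theta_{t-1}$. The $\omega_t$ are iid, equal to $1$ with probability $1-\varepsilon$ and otherwise uniform on $\Theta\setminus\{1\}$, where $0<\varepsilon\le1-1/H$. □

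The value $\varepsilon=1-1/H$ gives iid hypotheses. For $H=2$, (1) is the Gaussian setting of [9], with Markov labels as in [15].

**Assumption 2 (Model drift).** The vector $u_{k,t}$ is a random walk on the centered sphere of radius $r_k>0$, with transition density proportional to $\exp\{-|u'-u|^2/(2\sigma^2)\}$. The walks, the noises, and the switches are mutually independent. The values $u_0,\theta_0$ are deterministic. We set $R^2=\sum_kr_k^2$. □

**Assumption 3 (Network).** The combination matrix $A=[a_{jk}]$ is left-stochastic and primitive. Hence $[A^i]_{jk}\to v_j>0$ geometrically fast, where $v$ is the Perron vector. Agent $k$ knows $v_k$, which equals $1/K$ when $A$ is doubly stochastic. □

**Property 1 (Drift increments).** *Let $\sigma\le1$ and $\xi_t=u_t-u_{t-1}$. Then $\mathbb E[u_{k,t}|\mathcal F_{t-1}]=\vartheta_ku_{k,t-1}$ for a constant $\vartheta_k\in[0,1]$, and $\mathbb E|u_t-u_0|^2\le Ct\sigma^2$. Moreover, for a vector $g$ and $s\ge0$ with $s'\triangleq s+\sigma^2|g|/(2\min_kr_k)\le1/4$,*
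$$\log\mathbb E\big[e^{\langle g,\xi_t\rangle+s|\xi_t|^2/\sigma^2}\,\big|\,\mathcal F_{t-1}\big]\le\frac{\sigma^2|g|^2}{2(1-2s')}+Cs'.\tag{2}$$

*Proof:* It suffices to treat one agent, located at $u$ with $|u|=r$. The integral $I(\tau)=\int e^{-|u'-u|^2/(2\tau^2)}du'$ is of exact order $\tau^{M_k-1}$ for $\tau\le2$. Thus $\mathbb Ee^{|\xi|^2/(4\sigma^2)}\le C$. Symmetry gives the conditional mean, and then $\mathbb E|u_t-u_0|^2=2r^2(1-\vartheta^t)\le t\,\mathbb E|\xi|^2$.

Since $\langle u,\xi\rangle=-|\xi|^2/2$, the radial part of $g$ is absorbed by replacing $s$ with $s'$. For $g\perp u$ and $\tau^2=\sigma^2/(1-2s')$, the resulting expectation is
$$\frac{I(\tau)}{I(\sigma)}\cdot\frac{Z(|u/\tau^2+g|)}{Z(r/\tau^2)},\qquad Z(a)=\int e^{a\langle u,u'\rangle/r}du'.$$
The first ratio is at most $C^{4s'}$ by Jensen's inequality. The second is at most $e^{\tau^2|g|^2/2}$, because $(\log Z)'\le r$ and $0\le|u/\tau^2+g|-r/\tau^2\le\tau^2|g|^2/(2r)$. ∎

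### A. Slow-Drift Regimes

We fix $H$, the network, and the $M_k,r_k$. We let $\sigma\to0$ with $\sigma/\nu\to0$ and $\sigma\nu\log(1/\varepsilon)\to0$. The last condition only excludes hypotheses that stay constant for an exponentially long time. Three regimes are considered.

- **R1 (persistent hypothesis):** $\nu$ is fixed and $\varepsilon\to0$. This is the usual setting of adaptive social learning.
- **R2 (precise observations):** $K=1$ and $\nu\to0$, with no further condition on $\varepsilon$.
- **R3 (fixed statistics):** $H=2$, and both $\varepsilon$ and $\nu$ are fixed.

## III. Model Learning Without Labels

Let the unit vector $w$ estimate $u_t/R$, and let $z$ be a noisy version of $\theta_tu_t$. Given the label, a gradient step on the sphere would move $w$ along the part of $\theta_t^{-1}z$ orthogonal to $w$, as in Oja's rule [16]. Ordinary self-training replaces $\theta_t$ with the current decision. That update jumps at the decision boundary, where a small perturbation can reverse a full-size step.

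We remove the jump as follows. Define
$$c=\langle z,w\rangle,\quad z_\perp=z-cw,\quad b=|z_\perp|,\quad d=(c\sin\alpha-b\cos\alpha)_+ .$$
Here $d$ is the distance from $z$ to the complement of the cone of half-angle $\alpha$ around $w$. Set
$$G_w^0(z)=\min\{b,d\}\,\frac{z_\perp}{b},\qquad G_w(z)=\sum_{\theta\in\Theta}G_w^0(\theta^{-1}z),\tag{3}$$
with $G^0_w(z)=0$ if $b=0$. The open cones around the vectors $\theta w$ are disjoint, so at most one summand is nonzero. Confidence weights are common in self-training (see [5]). What matters here is the particular cap in (3). Let
$$h(y)=\min\{\sin y,\sin(\alpha-y)\}\ \text{ on }[0,\alpha],\qquad h=0\ \text{ on }[\alpha,\pi].$$

**Property 2 (Nonexpansive update).** *For unit vectors $w,w'$:*

*(a) $G_w$ is 1-Lipschitz, $G_w(0)=0$, $G_w(z)\perp w$, and $G_w(\theta z)=G_w(z)$ for $\theta\in\Theta$.*

*(b) If $u=R(w\cos y+e\sin y)$, with $e\perp w$ a unit vector and $0\le y\le\alpha$, then $G_w(u)=Rh(y)e$.*

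*(c) $|G_w(z)-G_{w'}(z)|\le2H|z||w-w'|$.*

*Proof:* The function $\ell=\min\{b,d\}$ is 1-Lipschitz in $(c,b)$ and lies in $[0,b]$. For two points with $z_\perp=be$ and $z'_\perp=b'e'$, where $e,e'$ are unit vectors,
$$|G^0_w(z)-G^0_w(z')|^2=(\ell-\ell')^2+\ell\ell'|e-e'|^2\le(c-c')^2+(b-b')^2+bb'|e-e'|^2=|z-z'|^2 .$$
A segment joining two different open cones contains a point outside all of them, where $G_w=0$. Hence $G_w$ is 1-Lipschitz too. The rest of (a), and (b), follow from (3).

For (c), take a rotation $O$ with $Ow=w'$ and $\|O-I\|=|w-w'|$. Since $G^0_{w'}(Oz)=OG^0_w(z)$, each summand changes by at most $2|z||w-w'|$. ∎

## IV. Self-Trained A²SL Strategy

Algorithm 1 implements (3) with one exchange of $H+2$ scalars per time instant. Its parameters are the adaptation parameters $\delta$ and $\eta$ and a clipping radius $B$. It starts from a unit vector $w_0=w_{-1}$, with $z_{k,0}=0$, $\beta_{k,0}=q_{k,0}=0$, and $m_{k,0}=1$.

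**Algorithm 1.** At each $t\ge1$, agent $k$ projects $x_{k,t}$ onto the centered ball of radius $B$, obtaining $\bar x_{k,t}$, and computes
$$z_{k,t}=(1-\delta)z_{k,t-1}+\delta\bar x_{k,t},\tag{4a}$$
$$\beta_{k,t}(\theta)=\sum_ja_{jk}\Big[(1-\delta)\beta_{j,t-1}(\theta)+\frac{\delta}{v_j}\langle\bar x_{j,t},\theta w_{j,t-1}\rangle\Big],\tag{4b}$$
$$q_{k,t}=\sum_ja_{jk}\Big[q_{j,t-1}+\frac{|z_{j,t}|^2-|z_{j,t-1}|^2}{v_j}\Big],\quad m_{k,t}=\sum_ja_{jk}\Big[m_{j,t-1}+\frac{|w_{j,t-1}|^2-|w_{j,t-2}|^2}{v_j}\Big],\tag{4c}$$
$$\hat\theta_{k,t}=\arg\max_\theta\beta_{k,t}(\theta),\quad c_k=\frac{\beta_{k,t}(\hat\theta_{k,t})}{\sqrt{m_{k,t}}},\quad b_k=\sqrt{(q_{k,t}-c_k^2)_+},\quad d_k=(c_k\sin\alpha-b_k\cos\alpha)_+,\tag{4d}$$
$$w_{k,t}=w_{k,t-1}+\eta\Big[\kappa_k\Big(\hat\theta_{k,t}^{-1}z_{k,t}-\frac{c_kw_{k,t-1}}{\sqrt{m_{k,t}}}\Big)+(1-m_{k,t})w_{k,t-1}\Big],\tag{4e}$$
where $\kappa_k=\min\{1,d_k/b_k\}$, and $\kappa_k=1$ if $b_k=0$.

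– *Fast stage.* Step (4b) is the discounted update with geometric pooling of [2], [3], written for scaled log beliefs. Step (4a) averages the features with the same memory.

– *Energy tracking.* Step (4c) estimates $|z_t|^2$ and $|w_{t-1}|^2$ by dynamic average consensus [17].

– *Decision.* Step (4d) yields the decision and local estimates of $c,b,d$.

– *Slow stage.* Step (4e) applies the agent's block of (3). Its last term keeps $|w_t|$ close to one.

We take $\eta=\rho\sigma/(\nu R)$ with a constant $\rho>0$. In R2 we take $\delta=1$ and $B=R+1$. In R1 we take $B=\log(1/\delta)$ and any $\delta$ such that
$$\delta\to0,\qquad\delta\log(1/\varepsilon)\to\infty,\qquad\sigma/\delta^2\to0.\tag{5}$$
One such choice is $\delta=\max\{\sigma^{1/3},(\log(1/\varepsilon))^{-1/2}\}$.

## V. Learning Behavior

In R3, the answer involves a Bhattacharyya rate. Let $p^L_u$ be the density of $L$ consecutive network observations when the model is frozen at $u$ and the first hypothesis is uniform. Note that $p_u^L=p^L_{-u}$. For $u,u'$ of norm $R$ at angle $2y$, let
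$$D_L(y)=-\log\int\sqrt{p_u^Lp_{u'}^L}.$$
Splitting the observations into two consecutive groups gives $2\varepsilon\,p_u^Lp_u^{L'}\le p_u^{L+L'}\le2p_u^Lp_u^{L'}$. So $D_L$ is additive up to $\log(1/\varepsilon)$. By Fekete's lemma, $D=\lim D_L/L$ exists and
$$|D_L-LD|\le\log(1/\varepsilon).\tag{6}$$
In particular, $D$ is continuous. It is positive on $(0,\pi/2)$, because the statistics $\langle x_t,u\rangle^2$ are iid under both models, with different laws.

Let $f=h$ in R1 and R2, and $f=(\nu/R)\sqrt{2D}$ in R3. The *lifetime exponent* is
$$\mathcal E=R^2\int_0^\alpha f(y)\,dy=\begin{cases}4R^2\sin^2\dfrac{\pi}{4H}&\text{in R1 and R2},\\[2mm]\nu R\displaystyle\int_0^{\pi/2}\sqrt{2D(y)}\,dy&\text{in R3}.\end{cases}\tag{7}$$
For $E>0$ we write $T_E=\exp\{E/(\sigma\nu)\}$.

**Theorem 1 (Converse).** *In each regime, let $E>\mathcal E$. Every estimator of $\theta_t$ has error probability at least $1-1/H-o(1)$, uniformly over $t\ge T_E$. This holds even if it knows $u_0$, $\theta_0$, all parameters, and the past and future observations of all agents.*

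*Proof:* See Appendix A. ∎

The proof rotates the model by $\alpha$ in two opposite directions. The two histories end with the same signal but different hypotheses, and with probability about $1/T_{\mathcal E}$ the data support them equally.

Next, let $y_t$ be the angle between $w_t$ and $u_t$, and define $T_{\rm lock}=\inf\{t:y_t\ge\alpha\}$.

**Theorem 2 (Optimality of self-trained A²SL).** *Consider R1 or R2, with $y_0\le y^\circ$ for a constant $y^\circ<\alpha$. For every $E<\frac{2\rho}{1+\rho^2}\mathcal E$, Algorithm 1 satisfies*
$$\mathbb P[T_{\rm lock}\le T_E]\to0,\qquad\max_k\ \sup_{\delta^{-3/2}\le t\le T_E}\mathbb P[\hat\theta_{k,t}\ne\theta_t]\to0 .$$
*In particular, $\rho=1$ attains the exponent $\mathcal E$.*

*Proof:* See Appendix B. ∎

For $H=2$, the initial condition says that $\sum_k\langle u_{k,0},w_{k,0}\rangle$ is positive and bounded away from zero. This is the counterpart of global identifiability in [3]. It is assumed only at time zero, and the strategy then maintains it.

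**Theorem 3 (Arbitrary noise and switching).** *In R3, let $p^\circ=\mathbb P[\mathcal N(0,1)>R/\nu]$. For every $p>p^\circ$ and $E<\mathcal E$, there is a causal centralized estimator that, for small $\sigma$, has error probability at most $p$ at all times $t\le T_E$.*

*Proof:* See Appendix C. ∎

For iid hypotheses, $p^\circ$ is the Bayes error with a known model. Now fix $p\in(0,1-1/H)$, with $p>p^\circ$ in R3. Let $T^\star$ be the last time at which some causal estimator has error probability at most $p$. The three theorems give the following result.

**Corollary 1 (Optimal lifetime).** *In each regime, $\sigma\nu\log T^\star\to\mathcal E$. In R1, $\mathcal E$ is the sum of the exponents of the isolated agents, and it is attained over every network satisfying Assumption 3.*

The exponent also fixes how much supervision is needed to run forever. Call *recalibration* an event that reveals $\theta_t$ and $u_{k,t}$ to each agent $k$.

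**Corollary 2 (Critical supervision rate).** *In R1 or R2, let recalibrations follow a deterministic schedule with frequency $1/\lceil T_E\rceil$. If $E<\mathcal E$, a periodic schedule allows a vanishing long-run average error. If $E>\mathcal E$, that error is at least $1-1/H-o(1)$ for every schedule and causal strategy.*

*Proof:* If $E<\mathcal E$, restart Algorithm 1 from $u_t/R$ at each recalibration. If $E>E'>\mathcal E$, all but a vanishing fraction of the instants lie at least $T_{E'}$ steps after the latest recalibration. Theorem 1 applies to them by the Markov property. ∎

Finally, the cap in (3) cannot simply be dropped.

**Theorem 4 (Ordinary self-training is suboptimal).** *In R2, let $H=M_1=2$. Let $w_t$ be the normalization of*
$$w_{t-1}+\eta\,\mathrm{sign}\langle x_t,w_{t-1}\rangle\,\big(x_t-\langle x_t,w_{t-1}\rangle w_{t-1}\big).$$
*For every $\rho>0$,*
$$\limsup\ \sigma\nu\log\mathbb E\,T_{\rm lock}\le\big(1+\sqrt{1/2}-\sqrt{3/2}\big)R^2<0.483R^2,$$
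*whereas $\mathcal E=(2-\sqrt2)R^2>0.585R^2$.*

*Proof:* See Appendix D. ∎

## VI. Illustrative Examples

### A. Cooperative Classification

In R1, the ratio $\mathcal E/R^2$ is about $0.586$, $0.268$, and $0.152$ for $H=2,3,4$. A model that is never retrained decorrelates from the truth after order $\sigma^{-2}$ steps. With Algorithm 1, $K$ identical agents and two hypotheses last $\exp\{(2-\sqrt2+o(1))Kr_1^2/(\sigma\nu)\}$ steps. A step-size that is wrong by a factor of two retains at least $80\%$ of this exponent.

### B. Independent Labels

For $H=2$ and $\varepsilon=1/2$ we have $D=D_1$, that is,
$$D(y)=\frac{R^2}{2\nu^2}-\log\mathbb E\sqrt{\cosh\frac{\langle u,n\rangle}{\nu}\,\cosh\frac{\langle u',n\rangle}{\nu}},$$
with $n$ standard Gaussian. Through (7), this gives the exact lifetime exponent for the Gaussian classes of [9] under random-walk drift, with one unlabeled sample per step.

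### C. Blind Carrier Recovery

For $K=1$ and $M_1=2$, (1) is $H$-ary phase-shift keying with phase noise. A formal diffusion approximation of the decision-directed loop, with restoring force $\sin y$ on $(-\alpha,\alpha)$, predicts the exponent $R^2(1-\cos\alpha)$ in R2. This exceeds $\mathcal E=2R^2(1-\cos(\alpha/2))$, so Theorem 1 shows that no receiver achieves it. Formally setting $H=1$ in (7) gives $2R^2$, the exponent of the loop in [12].

## VII. Conclusion

For symmetric Gaussian models under random-walk drift, class identities survive without labels for an exponentially long time, and (7) gives the exact exponent. In R1 and R2, a doubly adaptive recursion attains it. We have not determined the subexponential factors, the exponent for $H\ge3$ with $\varepsilon$ and $\nu$ both fixed, or the effect of unequal drift sizes. The estimator for R3 is centralized, and its cost is exponential in the dimension.

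## Appendix A: Proof of Theorem 1

We use a two-point argument in the spirit of Ziv and Zakai [18], with a Freidlin–Wentzell change of measure [19].

### A. Two confusable histories

Let $\theta_0=1$, $\zeta=e^{2\pi i/H}$, and fix $\iota>0$. For $H\ge3$, let $U(\varphi)$ be multiplication by $e^{i\varphi}$. For $H=2$, choose for each agent a plane containing $u_{k,0}$, and let $U(\varphi)$ rotate these planes by $\varphi$ and fix their orthogonal complements. In both cases $U(2\alpha)u_0=\zeta u_0$.

Set $\varphi_0=0$ and
$$\varphi_t=\min\{\alpha,\ \varphi_{t-1}+(\sigma/\nu)(f(\varphi_{t-1})+\iota)\},\qquad\psi_t=\varphi_t-\varphi_{t-1}.$$
Let $N\le1+\alpha\nu/(\iota\sigma)$ be the first time at which $\varphi_N=\alpha$, and let $u^\pm_t=U(\pm\varphi_t)u_0$.

We construct two laws $\mathbb Q_\pm$ for $(\theta_t,u_t,x_t)_{t\le N}$. Under $\mathbb Q_\pm$, the model is $u_t=U(\pm\varphi_t)\tilde u_t$, where $\tilde u$ is a copy of the walk independent of $(\theta,x)$. We choose the law of $(\theta,x)$ so that:

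(i) $x$ has the same law under $\mathbb Q_+$ and $\mathbb Q_-$, with $\mathbb E|x_t|$ bounded;

(ii) $\theta_N=1$ under $\mathbb Q_+$, and $\theta_N=\zeta$ under $\mathbb Q_-$;

(iii) under $\mathbb Q_\pm$, the densities satisfy
$$\log\frac{\mathbb Q_\pm(\theta,x)}{\mathbb P(\theta,x\,|\,u^\pm)}\le\sum_{t\le N}\frac{R^2f(\varphi_t)^2}{2\nu^2}+\iota^2N+o_P\Big(\frac1{\sigma\nu}\Big).\tag{8}$$

*Regimes R1 and R2.* Let $\theta^\circ_t$ follow the hypothesis chain for $t<N$, and set $\theta^\circ_N=1$. Put $\zeta_t=1$ if $\varphi_t<\alpha/2$, and $\zeta_t=\zeta$ otherwise. The midpoint $o_t$ of $u_t^+$ and $\zeta_tu^-_t$ is at distance $Rh(\varphi_t)$ from each. Draw $x_t=\theta^\circ_to_t+\nu n_t$. Take $\theta_t=\theta_t^\circ$ under $\mathbb Q_+$ and $\theta_t=\zeta_t\theta_t^\circ$ under $\mathbb Q_-$.

At most two transitions have been altered, and they contribute at most $2\log(H/\varepsilon)$ to (8). The Gaussian densities contribute $\sum_tR^2h(\varphi_t)^2/(2\nu^2)$ plus a centered term of variance $O(N/\nu^2)$. This proves (8).

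*Regime R3.* Choose a constant $L$ with $2\log(1/\varepsilon)/L\le\iota^2$. Divide time into independent segments of length $L$, leaving between $1$ and $L$ final instants. On a segment starting at $s$, draw $x$ from the density $\bar p\propto(p^L_{u_s^+}p^L_{u_s^-})^{1/2}$. Then draw $\theta$ from its posterior under the frozen model $u_s^\pm$. On the final instants, let $x_t=n_t$ and $\theta_t=\pm1$, which contributes $O_P(1)$.

The KL divergences of $\bar p$ from the two frozen densities sum to $2D_L(\varphi_s)$. They are equal, by the reflection exchanging $u_s^+$ and $u_s^-$. So the variables $\log(\bar p/p^L_{u_s^\pm})$ are independent with means $D_L(\varphi_s)$. Their variances are bounded, since they grow at most linearly in $x$. Joining the segments costs at most $\log(1/\varepsilon)$ each, and freezing the model costs $O_P(NL\sigma)$ in total. Chebyshev's inequality, (6), and the continuity of $D$ give (8).

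### B. Cost of the two histories

Besides (8), $\log(d\mathbb Q_\pm/d\mathbb P)$ has two terms. The first replaces $u^\pm$ by $u$ in the likelihood and equals $\sum_t\langle x_t,\theta_t(u_t^\pm-u_t)\rangle/\nu^2$. It is $o_P(1/(\sigma\nu))$ by (i), because $\mathbb E|\tilde u_t-u_0|^2\le CN\sigma^2\to0$.

The second comes from the drift and equals
$$\sum_t\big\langle(I-U(\pm\psi_t))\tilde u_t,\tilde u_{t-1}\big\rangle/\sigma^2 .$$
By Property 1, each summand has conditional mean at most $R^2\psi_t^2/(2\sigma^2)$ and conditional variance $O(1/\nu^2)$. Adding the three terms and passing to Riemann sums,
$$\log\frac{d\mathbb Q_\pm}{d\mathbb P}\le\frac{\mathcal E+C\iota+o_P(1)}{\sigma\nu},\tag{9}$$
with $C$ independent of $\iota$. Fix $E'\in(\mathcal E,E)$ and take $\iota$ with $\mathcal E+C\iota<E'$.

Let $\mathcal O=(x_1,\dots,x_N,\theta_Nu_N)$. It has the same law under $\mathbb Q_+$ and $\mathbb Q_-$. Indeed, $\zeta U(-2\alpha)$ acts orthogonally on each agent's space and fixes $u_0$, so it preserves the law of $\tilde u_N$.

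Let $g_\pm(\mathcal O)=\mathbb Q_\pm[d\mathbb Q_\pm/d\mathbb P\le T_{E'}\,|\,\mathcal O]$, and let $\mu$ be the posterior of $\theta_N$ given $\mathcal O$ under $\mathbb P$. By (ii), (9), and $\min\{g_+,g_-\}\ge g_++g_--1$,
$$\mathbb E\min\{\mu(1),\mu(\zeta)\}\ge\frac{\mathbb E_{\mathbb Q_+}\min\{g_+,g_-\}}{T_{E'}}\ge\frac{1-o(1)}{T_{E'}}.\tag{10}$$
By rotation invariance, this is uniform in $u_0$.

### C. Accumulation over time

Split time into blocks of length $N$, and reveal all observations and all vectors $\theta_{iN}u_{iN}$. The drift kernel is $\Theta$-invariant. Hence, given the past, the joint law of the switches and of the revealed data in block $i$ depends only on $\theta_{(i-1)N}u_{(i-1)N}$, which is revealed.

Given all revealed data, the switches in different blocks are therefore independent. The posterior $\mu_i$ of $\theta_{iN}/\theta_{(i-1)N}$ depends only on block $i$ and its starting vector, and satisfies (10) conditionally on the past.

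For $1\le l<H$ we have $|1+\zeta^l|\le2\cos\alpha$, so
$$\Big|\sum_\theta\mu_i(\theta)\theta^l\Big|\le1-2(1-\cos\alpha)\min\{\mu_i(1),\mu_i(\zeta)\}.$$
Multiplying over the blocks gives, for $t\ge T_E$,
$$\mathbb E\,\big|\mathbb E[\theta_t^l\,|\,\text{revealed data}]\big|\le(1-c_0/T_{E'})^{\lfloor t/N\rfloor}\to0.$$
By Fourier inversion on $\Theta$, the expected largest posterior probability of $\theta_t$ is $1/H+o(1)$. ∎

## Appendix B: Proof of Theorem 2

### A. Reduction to the ideal update

Let $\chi=B^2(\delta\,\mathbb 1[K>1]+\eta/\delta)$. In both regimes $B^j\chi\to0$ for every fixed $j$. Write $\hat w_t=w_t/|w_t|$. We show that, uniformly over time and over all realizations,
$$\beta_{k,t}(\theta)=\langle z_t,\theta\hat w_{t-1}\rangle+o(1),\qquad\hat w_t=\hat w_{t-1}+\eta\,G_{\hat w_{t-1}}(z_t)+o(\eta).\tag{11}$$

Suppose inductively that $\big||w_s|^2-1\big|\le1/2$ and $|w_s-w_{s-1}|\le(\sqrt K+2)\eta B$ for $s<t$. Always $|z_t|\le\sqrt KB$. Unroll (4b)–(4c) and replace $[A^i]_{jk}$ with $v_j$. The resulting error is at most a constant times the largest input, and is zero if $K=1$. The inputs are $O(\delta B)$, $O(\delta B^2)$, and $O(\eta B)$. The sums from (4c) telescope. In (4b), replacing $w_{t-i-1}$ with $w_{t-1}$ costs $O(\eta B^2/\delta)$. Thus
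$$\beta_{k,t}(\theta)=\langle z_t,\theta w_{t-1}\rangle+O(\chi),\quad q_{k,t}=|z_t|^2+O(\chi),\quad m_{k,t}=|w_{t-1}|^2+O(\chi).$$
In particular $m_{k,t}>0$.

Let $c,b,d,z_\perp$ be the exact quantities for the point $\hat\theta_{k,t}^{-1}z_t$ and the vector $\hat w_{t-1}$. Then $c_k-c=O(B\chi)$, while $b_k-b$ and $d_k-d$ are $O(B\sqrt\chi)$. Since $\kappa_kb_k=\min\{b_k,d_k\}$ and $\kappa_k\le1$, we get $\kappa_kb=\min\{b,d\}+O(B\sqrt\chi)$. So the first term in the brackets of (4e) is block $k$ of $G^0_{\hat w_{t-1}}(\hat\theta_{k,t}^{-1}z_t)$, up to $O(B\sqrt\chi)$.

For $\theta\ne\hat\theta_{k,t}$, the point $z_t$ is within $O(\chi)$ of the half-space $\{z:\langle z,(\theta-\hat\theta_{k,t})\hat w_{t-1}\rangle\le0\}$. The summand of (3) indexed by $\theta$ vanishes there, so it is $O(\chi)$ at $z_t$. Consequently, even if the agents disagree,
$$w_t-w_{t-1}=\eta\big[G_{\hat w_{t-1}}(z_t)+(1-|w_{t-1}|^2)w_{t-1}+O(B\sqrt\chi)\big].$$
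This gives the required bound on the increment. Since $G_{\hat w_{t-1}}\perp w_{t-1}$, it also gives
$$\big||w_t|^2-1\big|\le(1-\eta)\big||w_{t-1}|^2-1\big|+C\eta B\sqrt\chi .$$
Hence $|w_t|^2=1+O(B\sqrt\chi)$, which closes the induction. Normalizing yields (11).

### B. Useful intermediate result

Define $V(y)=R^2\int_0^yh$, so that $V(\alpha)=\mathcal E$. Fix $0<\gamma<2\rho/(1+\rho^2)$, and set $\lambda=\gamma/(\sigma\nu)$ and $L=\lceil\delta^{-3/2}\rceil$. Then $L\eta B^2\to0$ and $B(1-\delta)/\delta=o(L)$. We claim that, uniformly on $\{y_t\le\alpha\}$,
$$\log\mathbb E\big[e^{\lambda(V(y_{t+L})-V(y_t))}\,\big|\,\mathcal F_t\big]\le\frac L{\nu^2}\big[-c_0h(y_t)^2+o(1)\big].\tag{12}$$

Abbreviate $u=u_t$, $w=\hat w_t$, $y=y_t$, and $h=h(y)$. Let $\Delta u,\Delta w$ be the increments of $u_t,\hat w_t$ over $L$ steps. Write $u=R(w\cos y+e\sin y)$ and $w=(u/R)\cos y+e'\sin y$, with unit vectors $e\perp w$ and $e'\perp u$.

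As a function of $\cos y$, the potential $V$ has the Lipschitz derivative $-R^2h(y)/\sin y$. Also $\langle u,\Delta u\rangle=-|\Delta u|^2/2$, and likewise for $w$. Taylor's formula gives
$$V(y_{t+L})-V(y)\le-Rh\langle e',\Delta u\rangle-R^2h\langle e,\Delta w\rangle+C(|\Delta u|^2+|\Delta w|^2).$$
Let $Y=\sum_{i=1}^L\langle e,G_w(z_{t+i})\rangle$ and $S_i=\sum_{j=1}^i|\xi_{t+j}|$. By (11) and Property 2(c),
$$\lambda\big(V(y_{t+L})-V(y)\big)\le-\frac{\gamma Rh}{\sigma\nu}\langle e',\Delta u\rangle-\frac{\gamma\rho Rh}{\nu^2}Y+C\lambda S_L^2+o(L/\nu^2).\tag{13}$$

*Noise.* Let $\mathbb E_n$ average over the noise after time $t$ only. Unrolling (4a) gives, for $i\ge1$,
$$\mathbb E_n|z_{t+i}-\theta_{t+i}u|\le CB(1-\delta)^i+o(1)+S_i+2R\sum_{j=1}^i\mathbb 1[\omega_{t+j}\ne1](1-\delta)^{i-j+1}.\tag{14}$$
The $o(1)$ term collects the averaged noise, which is $O(\nu\sqrt\delta)$, and the clipping error, which is at most $\sum_k\mathbb E(\nu|n_{k,1}|-B+R)_+$.

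Let $J$ count the switches in the block. Property 2(a)–(b) and (14) yield
$$\mathbb E_nY\ge LRh-o(L)-LS_L-2RJ(1-\delta)/\delta .$$
Clipping and $G_w$ are 1-Lipschitz, and the filter (4a) has $\ell^2$ operator norm at most one. So $Y$ is a $\nu\sqrt L$-Lipschitz function of the noise in the block.

Gaussian concentration [20, Thm. 5.5] states that an $\ell$-Lipschitz function $F$ of a standard Gaussian vector obeys $\log\mathbb Ee^{s(F-\mathbb EF)}\le s^2\ell^2/2$ for all real $s$. Therefore
$$\log\mathbb E_ne^{-\gamma\rho RhY/\nu^2}\le\frac{LR^2h^2}{\nu^2}\Big(\frac{\gamma^2\rho^2}2-\gamma\rho\Big)+\frac{o(L)+CLS_L+CJ(1-\delta)/\delta}{\nu^2}.\tag{15}$$

*Switches.* The term with $J$ vanishes in R2. In R1 it contributes $\log\mathbb Ee^{CJ/\delta}\le L\varepsilon e^{C/\delta}=o(L)$, by (5).

*Drift.* With $s=C'L\sigma/\nu\to0$ for a large constant $C'$,
$$C\lambda S_L^2+CLS_L/\nu^2\le s\sum_{j=1}^L|\xi_{t+j}|^2/\sigma^2+sL/\nu^2 .$$
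Apply (2) $L$ times with $g=-\gamma Rhe'/(\sigma\nu)$. The drift terms of (13) and (15) then contribute at most $(L/\nu^2)(\gamma^2R^2h^2/2+o(1))$.

The total coefficient of $LR^2h^2/\nu^2$ is $\gamma^2(1+\rho^2)/2-\gamma\rho<0$. This proves (12).

### C. Lock time and error probability

We conclude with a drift argument as in [21]. Fix a small $\iota>0$ with $y^\circ<\alpha-\iota$. Let $\tau$ be the first multiple of $L$ with $y_\tau\ge\alpha-\iota$, and let $W_j=e^{\lambda V(y_{jL\wedge\tau})}$.

By (12), before $\tau$ the conditional mean of $W_{j+1}$ is at most $W_j$ when $y_{jL}\ge\iota$. When $y_{jL}<\iota$, it is at most $e^{\lambda(V(\iota)+o(1))}$, since $L/\nu^2=o(\lambda)$. Summing over $j$ and using Markov's inequality,
$$\mathbb P[\tau\le T_E]\le e^{-\lambda(V(\alpha-\iota)-V(y^\circ))}+T_E\,e^{-\lambda(V(\alpha-\iota)-V(\iota)-o(1))}.$$
This tends to zero if $\gamma$ is close enough to $2\rho/(1+\rho^2)$ and $\iota$ is small enough.

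Within a block, $\hat w$ moves by $o(1)$. By (2), $\mathbb P[S_L>a]\le C^Le^{-a^2/(4L\sigma^2)}=o(1/T_E)$ for each $a>0$. Thus $\mathbb P[T_{\rm lock}\le T_E]\to0$.

For $L\le t\le T_E$, let $t'$ be the multiple of $L$ with $L\le t-t'<2L$. By (14), $\mathbb E|z_t-\theta_tu_{t'}|\to0$. So (11) gives $\beta_{k,t}(\theta)=\langle\theta_tu_{t'},\theta\hat w_{t'}\rangle+o_P(1)$, uniformly in $t$. On $\{\tau>t'\}$, this inner product is at least $R\cos(\alpha-\iota)$ for $\theta=\theta_t$, and at most $R\cos(\alpha+\iota)$ otherwise. The error probabilities therefore vanish. ∎

## Appendix C: Proof of Theorem 3

We use dynamic programming over blocks, with the error-event analysis of trellis codes [22].

### A. The estimator

Let $g=\sqrt{2D}$ and $\Gamma=2\max g$. We choose small constants $y^*,\iota,\tau$ in this order, and then let $\sigma\to0$. The constants $C$ below do not depend on these three choices.

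Let $L=\lceil\tau/\sigma\rceil$, and let $X_j$ be the $j$-th block of $L$ observations. Take a finite $\tau^2$-net of the sphere of radius $R$ that contains $u_0$ and is closed under negation. Define
$$\mathcal K(w,w')=\max_{0\le a\le\Gamma}\big\{a|w-w'|/\sigma-La^2/2\big\}.$$
After $J$ blocks, let $\hat w$ minimize $\sum_{j=1}^J[\mathcal K(w_{j-1},w_j)-\log p^L_{w_j}(X_j)]$ over net paths starting at $u_0$. During the next block, decide $\mathrm{sign}\langle x_t,\hat w_J\rangle$.

Let $\bar u_j$ be a net point nearest to $u_{jL}$. In this appendix, $y_j$ is half the angle between $\hat w_j$ and $\bar u_j$. Call $j$ an *anchor* of sign $s_j=1$ if $y_j\le\iota$, and of sign $s_j=-1$ if $y_j\ge\pi/2-\iota$. At an anchor, $|\hat w_j-s_j\bar u_j|\le2R\iota$.

Let $i<l$ be anchors. Replace $\hat w_j$ with $s_i\bar u_j$ for $i<j\le l$, and with $s_is_l\hat w_j$ for $j>l$. Costs are invariant under negation, and $\mathcal K$ is $(\Gamma/\sigma)$-Lipschitz in each argument. By optimality, the costs accumulated on $(i,l]$ obey
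$$\mathrm{cost}(\hat w)\le\mathrm{cost}(\bar u)+4R\Gamma\iota/\sigma .\tag{16}$$
The same holds when $i$ is an anchor and $l=J$.

### B. One block

Fix deterministic net paths $o,w$ on $[i,l]$, as possible values of $\bar u,\hat w$, with half-angles $y_j$. On $\{\bar u_{j-1}=o_{j-1}\}$, we claim that
$$\mathbb E\Big[\mathbb 1[\bar u_j=o_j]\big(p^L_{w_j}/p^L_{o_j}\big)^{1/2}(X_j)\,\Big|\,\mathcal F_{(j-1)L}\Big]\le e^{-\mathcal K(o_{j-1},o_j)-LD(y_j)+C\tau^{1/4}L}.\tag{17}$$

The log likelihood ratio is $2R/\nu^2$-Lipschitz in each observation. Replace $x_t$ with $\theta_to_j+\nu n_t$, whose conditional density over the block is at most $2p^L_{o_j}$. Given the drift, the square root then has mean at most $2\exp\{-D_L(y_j)+CL\max_t|u_t-o_j|\}$.

A Chernoff bound based on (2), in the direction $o_j-o_{j-1}$, shows that $\bar u_j=o_j$ has conditional probability at most $\exp\{-\mathcal K(o_{j-1},o_j)+C\tau L\}$. Together with (6), this handles the drift paths that stay within $\tau^{1/4}$ of their starting point.

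By (2) and the maximal inequality, applied to each coordinate, the remaining paths have probability at most $Ce^{-c_0L\tau^{-3/2}}$. Their contribution is negligible for small $\tau$, since $\mathcal K\le CL/\tau$ and $|u_t-o_j|\le2R$. This proves (17).

### C. Union bound

By Markov's inequality with exponent $1/2$ and (17), the probability that $\bar u=o$ on $[i,l]$ and that $w$ satisfies (16) is at most $\exp\{2R\Gamma\iota/\sigma-\sum_{j=i+1}^lA_j\}$, where
$$A_j=\tfrac12\mathcal K(o_{j-1},o_j)+\tfrac12\mathcal K(w_{j-1},w_j)+LD(y_j)-C\tau^{1/4}L .$$
Put $\ell_j=(|o_j-o_{j-1}|+|w_j-w_{j-1}|)/2$ and $I_j=(R/\sigma)\big|\int_{y_{j-1}}^{y_j}g\big|$. The first two terms of $A_j$ sum to at least $a\ell_j/\sigma-La^2/2$ for every $a\in[0,\Gamma]$. Comparing arcs and chords gives $R|y_j-y_{j-1}|\le(\pi/2)\ell_j$, and the factor $\pi/2$ improves to $1+O(\tau)$ if $\ell_j<\sqrt\tau$. For $\tau$ small relative to $\iota$, there are three cases.

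- If $\ell_j\ge\sqrt\tau$, take $a=\Gamma$ to get $A_j\ge I_j+L$.
- If $\ell_j<\sqrt\tau$ and $j$ is not an anchor, take $a=(1-\iota)g(y_j)$. Since $g$ is continuous and $g(y_j)$ is bounded away from zero, $A_j\ge(1-2\iota)I_j+c_0L$, with $c_0$ depending on $\iota$.
- If $\ell_j<\sqrt\tau$ and $j$ is an anchor, take $a=0$ to get $A_j\ge I_j-C\sqrt\tau/\sigma$.

Consider stretches $(i,l]$ with no interior anchor. The net has a fixed size and $L\to\infty$, so the factors $e^{-c_0L}$ keep the sum over all lengths and path pairs bounded. For a given $i$, the probability that $i$ is an anchor and the next anchor has the opposite sign is thus
$$O\Big(\exp\Big\{-\frac1\sigma\Big[(1-2\iota)R\int_\iota^{\pi/2-\iota}g-2R\Gamma\iota-C\sqrt\tau\Big]\Big\}\Big).$$
Since $R\int_0^{\pi/2}g=\mathcal E/\nu$, this is $o(1/T_E)$ for small $\iota$ and $\tau$. Hence, for each $J\le T_E$, all anchors are positive with probability $1-o(1)$.

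Apply the same bound to the stretch after the last anchor. It shows that $y_J>y^*$ has probability $o(1)$, provided that $(1-2\iota)\int_\iota^{y^*}g>2\Gamma\iota$. The drift over the next block is $o_P(1)$, and the new noise is independent of $\hat w_J$. For small $y^*$ and $\tau$, the error probability is therefore below $p$. ∎

## Appendix D: Proof of Theorem 4

Fix $\iota>0$ and define, on $[0,\pi]$,
$$a(y)=\min\{\sin y,(\cos y)_+/\sqrt2\}+\iota,\qquad W_t=\exp\Big\{\frac{R^2}{\sigma\nu}\int_0^{y_t}a\Big\}.$$
Suppose $y=y_t<\pi/2$, and write $a=a(y)$. Choose coordinates with $w_t=(1,0)$ and $u_t=R(\cos y,\sin y)$. The update is even in $x_{t+1}$, so it depends only on $X=\theta_{t+1}x_{t+1}/R$.

For a small $\iota'>0$, consider two events. In both, the model turns away from $w_t$ by an angle in $(\sigma/\nu)[a,a+\iota']$. In the first, $X\in(\cos y,\sin y-\rho a)+(0,\iota')^2$. In the second, $X\in(-\iota',\sin y)+(0,\iota')^2$, so the decision is wrong.

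Event $i$ has probability at least $\exp\{-R^2(I_i+O(\iota'))/\nu^2\}$ and changes the signed angle by $(\sigma/\nu)(s_i+O(\iota'))$, where
$$I_1=\frac{a^2(1+\rho^2)}2,\quad s_1=a(1+\rho^2)-\rho\sin y,\qquad I_2=\frac{a^2+\cos^2y}2,\quad s_2=a+\rho\sin y .$$

Let $\Lambda_i=as_i-I_i$. If $a=\sin y+\iota$, then $\Lambda_1\ge\rho a(a-\sin y)\ge\rho\iota^2$. Otherwise, $\Lambda_1+\Lambda_2\ge a^2-\tfrac12\cos^2y\ge\iota^2$. So one of the events has $\Lambda_i\ge\iota^2\min\{\rho,1/2\}$, and hence $s_i>0$.

Keeping only that event, with $\iota'$ small, gives for small $\nu$
$$\mathbb E[W_{t+1}|\mathcal F_t]\ge e^{c_0/\nu^2}W_t\ge W_t+1\qquad\text{on }\{t<T_{\rm lock}\}.$$
Since $W_t$ is bounded, optional stopping yields
$$\sigma\nu\log\mathbb E\,T_{\rm lock}\le R^2\int_0^\pi a=R^2\big(1+\sqrt{1/2}-\sqrt{3/2}+\pi\iota\big).$$
Letting $\iota\to0$ completes the proof. ∎
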